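\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{hyperref}
\def\R{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\title[A characterization of the normal distribution on two spheres]{A Characterization of the Normal Distribution by Invariance on Two Spheres under Optimal Moment Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 62E10. Secondary: 60E10.}
\keywords{Characterization of normal distribution, characteristic functions, moment conditions}

\begin{document}

\begin{abstract}
Ejsmont \cite{Ejsmont} considered independent vectors $(X_1,\dots,X_m,Y)$ and $(X_{m+1},\dots,X_n,Z)$ with nondegenerate $X_i$ and all moments finite. He proved that the $X_i$ are independent with a common centered normal law if the law of $\sum a_iX_i+Y+Z$ is constant on every sphere $\sum a_i^2=r^2$. Ejsmont, Milo\v{s}evi\'c and Obradovi\'c \cite{EMO} removed the moment assumption by letting $r\to\infty$. We prove that any two of these spheres suffice in each of three cases: $Y,Z$ have third moments; the $X_i$ have third moments and $Y,Z$ are integrable; the $X_i$ have all moments. For all other moment orders of the $X_i$ and of $Y,Z$ the characterization fails, even if the invariance holds throughout a ball. For one sphere it fails even with all moments. This determines all sets of radii and all pairs of moment orders for which the characterization is true.
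\end{abstract}
\maketitle

\section{Introduction}
\begin{quote}
\textit{Yu.\,V. Linnik conjectured that the property of the normal law formulated above is a characteristic one.
A.\,M. Kagan and O.\,V. Shalaevski \cite{KS} (translated).}
\end{quote}

This paper grew out of the question of how much invariance is needed in the characterizations that descend from \cite{KS}. Kagan and Shalaevski confirmed Linnik's conjecture that i.i.d.\ variables $X_1,\dots,X_n$, $n\ge2$, are normal if the law of $\sum(X_i+a_i)^2$ is a function of the Euclidean norm $|a|$. Cook \cite{Cook} extended this to two independent blocks of variables. Ejsmont \cite{Ejsmont} saw that the quadratic terms can be replaced by arbitrary random variables. His setting, which is also ours, is the following:
\begin{equation}\label{eq:setting}
\begin{gathered}
X'=(X_1,\dots,X_m),\quad X''=(X_{m+1},\dots,X_n),\quad 1\le m<n,\\
(X',Y)\text{ and }(X'',Z)\text{ are independent, and each $X_i$ is nondegenerate.}
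\end{gathered}
\end{equation}
The dependence inside each of the two vectors is arbitrary. Put
$$T_a=\sum_{i=1}^n a_iX_i+Y+Z,\qquad a\in\R^n .$$
We say that \emph{invariance holds at radius $r>0$} if all the $T_a$ with $|a|=r$ have the same law. By \cite[Theorem 3.2]{Ejsmont}, if all moments exist and invariance holds at every radius, then the $X_i$ are independent, have a common centered normal law, and are uncorrelated with $Y$ and $Z$.

The strongest extension known to us is due to Ejsmont, Milo\v{s}evi\'c and Obradovi\'c \cite[Theorem 2.1]{EMO}, who obtained normality and independence with no moment assumption. They divide $T_a$ by $|a|$ and let $|a|\to\infty$. This removes $Y+Z$ and leaves Maxwell's classical characterization. Their argument works for every unbounded set of radii. It gives nothing for bounded coefficients, where $Y+Z$ neither disappears in a limit nor factors out of the characteristic function.

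We settle the bounded case. Say that a variable \emph{has moments of order $p$} if its $p$th absolute moment is finite. Order $0$ means no assumption, and order $\infty$ means that all moments are finite. Let the $X_i$ have moments of order $p$, and let $Y,Z$ have moments of order $q$. Call $(p,q)\in[0,\infty]^2$ \emph{admissible} if
\begin{equation}\label{eq:adm}
q\ge3,\qquad\text{or}\qquad p\ge3\ \text{ and }\ q\ge1,\qquad\text{or}\qquad p=\infty .
\end{equation}
Theorem \ref{th:main} says that a bounded set of radii characterizes the normal law if and only if it has at least two elements and $(p,q)$ is admissible. For instance, if $E|Y|^3+E|Z|^3<\infty$, then any two radii suffice, with no moment assumption on the $X_i$, and the exponent $3$ cannot be lowered. In the cases where the characterization holds, the invariance spreads to all radii. If moreover $Y,Z$ are integrable, their regressions on $X_1,\dots,X_n$ are affine in $|X'|^2$ and $|X''|^2$ respectively, which strengthens the covariance statement of \cite{Ejsmont}. We also show that one radius is enough for three or more blocks with admissible $(p,q)$, and for Cook's statistic with no moment assumption.

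Section 2 collects the analytic tools. Section 3 contains the key proposition, the characterization theorem with its counterexamples, and some consequences. We close with a remark and two problems.

\section{Characteristic functions and moments}

The proof in \cite{Ejsmont} compares cumulants, which need not exist here. We shall prove that the moments of the $X_i$ exist, one after another, from an equation for characteristic functions. This is a classical strategy in characterization problems; see \cite{Bryc,KLR}. We use two standard theorems without proof.
\begin{itemize}
\item (Cram\'er) If a sum of two independent nondegenerate random variables is normal, then both are normal.
\item (Hadamard) An entire function $P$ without zeros such that $|P(u)|\le Ce^{C|u|}$ has the form $P(u)=P(0)e^{cu}$.
\end{itemize}

Let $\Phi(u)=\sum_{j\ge0}(-u)^j/(2j)!$, so that $\Phi(z^2)=\cos z$. The first lemma is a form of Poisson's integral for Bessel functions.

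\begin{lem}\label{lem:kernel}
For each integer $k\ge0$ the derivative $\Phi^{(k)}$ is bounded on $[0,\infty)$, $\Phi^{(k)}(0)\neq0$, and
\begin{equation}\label{eq:kernel}
\Phi^{(k)}(z^2)=\Phi^{(k)}(0)\Big(1-\frac{z^2w_k(z)}{2(2k+1)}\Big),\qquad z\in\R .
\end{equation}
Here $w_k$ is nonnegative and integrable, and it is the characteristic function of a symmetric variable $W_k$ with $|W_k|\le1$ and $E|W_k|>0$. The variable $W_0$ has density $(1-|x|)_+$.
\end{lem}
\begin{proof}
Let $\Theta_0$ be a symmetric random sign. For $k\ge1$ let $\Theta_k$ have density proportional to $(1-x^2)^{k-1}$ on $[-1,1]$. The beta integral gives
$$E\Theta_k^{2j}=\frac{(2j)!\,(2k)!\,(k+j)!}{j!\,k!\,(2k+2j)!},\qquad\text{in particular}\quad E\Theta_k^2=\frac1{2k+1}.$$
Comparing power series, we get $\Phi^{(k)}(z^2)=(-1)^k\frac{k!}{(2k)!}E\cos(z\Theta_k)$. The density $(1-|x|)_+$ has characteristic function $w_0(z)=2(1-\cos z)/z^2$. Hence \eqref{eq:kernel} holds with
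$$w_k(z)=(2k+1)E\big[\Theta_k^2\,w_0(z\Theta_k)\big].$$
This is the characteristic function of the product of $W_0$ and an independent variable with law $(2k+1)x^2P(\Theta_k\in dx)$. Finally, $0\le w_k(z)\le\min(1,4(2k+1)/z^2)$.
\end{proof}

For $\eps>0$ put $\ell_\eps(y)=(1-e^{-\eps|y|})/\eps$. This function is bounded, it increases to $|y|$ as $\eps\downarrow0$, and
\begin{equation}\label{eq:ell}
\int_0^\infty\frac{1-\cos ty}{t^2+\eps^2}\,dt=\frac\pi2\,\ell_\eps(y).
\end{equation}

\begin{lem}\label{lem:ell}
If $W$ is symmetric and $|W|\le1$, then for all real $x,y$
$$\tfrac12E|W|\;\ell_\eps(|x|+|y|)\le E\,\ell_\eps(y+Wx)\le\ell_\eps(|x|+|y|).$$
\end{lem}
\begin{proof}
On $[0,\infty)$ the function $\ell_\eps$ is increasing and concave, with $\ell_\eps(0)=0$. This gives the upper bound. One of the two numbers $|y\pm Wx|$ equals $|y|+|Wx|\ge|W|(|x|+|y|)$. Therefore $\ell_\eps(y+Wx)+\ell_\eps(y-Wx)\ge|W|\,\ell_\eps(|x|+|y|)$. Take expectations.
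\end{proof}

The next two lemmas show that one sphere is enough when the tails are already known to be Gaussian.

\begin{lem}\label{lem:entire}
Let $f$ and $g$ be entire functions on $\CC^m$ and $\CC^{n-m}$, each bounded in modulus by $Ce^{C|z|^2}$. Let $r>0$, and suppose that $f(a)g(b)=H$ for all real $a,b$ with $|a|^2+|b|^2=r^2$. If $H=0$, then $f\equiv0$ or $g\equiv0$. If $H\ne0$, then there is $c\in\CC$ such that
$$f(a)=f(0)e^{c|a|^2},\qquad g(b)=g(0)e^{c|b|^2}\qquad\text{for all real }a,b.$$
\end{lem}
\begin{proof}
Let $H=0$ and $f\not\equiv0$. Then $f\neq0$ on a dense subset of $\R^m$, so $g=0$ on a dense subset of the real ball $|b|\le r$. Hence $g\equiv0$.

Let $H\ne0$. On the real ball $|a|\le r$ the value $f(a)$ depends only on $|a|$. Thus $f(z,0,\dots,0)$ is even, and equals $P(z^2)$ for an entire $P$ with $|P(u)|\le Ce^{C|u|}$. By analytic continuation $f(a)=P(|a|^2)$ for all real $a$. Likewise $g(b)=Q(|b|^2)$. The identity $P(u)Q(r^2-u)=H$ extends from $[0,r^2]$ to $\CC$, so $P$ has no zeros. Hadamard's theorem gives $P(u)=P(0)e^{cu}$, and then $Q(u)=Q(0)e^{cu}$.
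\end{proof}

In the setting \eqref{eq:setting} we write
$$f(s,t)=Ee^{i\<s,X'\>+itY},\qquad g(s,t)=Ee^{i\<s,X''\>+itZ}.$$
Thus $Ee^{itT_a}=f(ta',t)\,g(ta'',t)$ for $a=(a',a'')\in\R^m\times\R^{n-m}$.

\begin{lem}\label{lem:one}
Assume \eqref{eq:setting}. Suppose that each $X_i$ separately is normal and that invariance holds at one radius. Then the $X_i$ are independent with a common law $N(0,\sigma^2)$, and invariance holds at every radius. Moreover, there is a continuous complex function $\psi$ on an interval $(-\delta,\delta)$, with $\psi(0)=\sigma^2$, such that for $|t|<\delta$ and all real vectors $s$
\begin{equation}\label{eq:joint}
f(s,t)=f(0,t)e^{-\psi(t)|s|^2/2},\qquad g(s,t)=g(0,t)e^{-\psi(t)|s|^2/2}.
\end{equation}
\end{lem}
\begin{proof}
By H\"older's inequality $Ee^{\eps|X'|^2}<\infty$ for some $\eps>0$. For fixed $t\ne0$ the function $z\mapsto f(tz,t)$ is therefore entire and bounded by $e^{t^2|z|^2/(4\eps)}Ee^{\eps|X'|^2}$. The same argument applies to $g$. In both cases of Lemma \ref{lem:entire} the product $f(ta',t)g(ta'',t)$ depends only on $|a|$. So invariance holds at every radius.

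Choose $\delta$ with $f(0,t)g(0,t)\ne0$ for $|t|<\delta$. For $0<|t|<\delta$ the second case of Lemma \ref{lem:entire} occurs, which gives \eqref{eq:joint}. Differentiating twice in $s_1$ at $s=0$, we find $\psi(t)=E[X_1^2e^{itY}]/Ee^{itY}$. Hence $\psi$ is continuous and tends to $\sigma^2:=EX_1^2$ at $0$. Letting $t\to0$ in \eqref{eq:joint} shows that the independent vectors $X'$ and $X''$ are centered normal with covariance $\sigma^2I$.
\end{proof}

\section{The Characterization theorem}

The main work is done for $n=2$.

\begin{prop}\label{prop:main}
Let $(S_1,Y)$ and $(S_2,Z)$ be independent, with $S_1,S_2$ nondegenerate. Suppose that $S_1,S_2$ have moments of order $p$ and $Y,Z$ have moments of order $q$, where $(p,q)$ is admissible. Let $0<r_1<r_2$. Assume that for every $t$ in a neighbourhood of $0$ the function
$$(a,b)\mapsto Ee^{it(aS_1+Y+bS_2+Z)}$$
is constant on each of the circles $a^2+b^2=r_1^2$ and $a^2+b^2=r_2^2$. Then $S_1$ and $S_2$ are normal.
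\end{prop}

\begin{proof}
By symmetry it is enough to treat $S_1$. Let $f,g$ be the characteristic functions of the two pairs. Fix $\delta>0$ such that for $|t|\le\delta$ the hypothesis holds and $|f(ta,t)|^2,\,|g(tb,t)|^2\ge\frac12$ whenever $|a|,|b|\le r_2$.

\medskip\noindent
\emph{Step 1. A functional equation.}
Put $d=r_2^2-r_1^2$ and $\rho=r_1^2/d$. Take an independent copy $(\tilde S_1,\tilde Y)$ of $(S_1,Y)$ and define
$$S=\sqrt d\,(S_1-\tilde S_1),\qquad V=Y-\tilde Y,\qquad F_t(u)=E\big[\cos(tV)\cos(t\sqrt u\,S)\big]$$
for $t\in\R$, $u\ge0$. The variable $S$ is symmetric and nondegenerate, and $S$ and $V$ have moments of orders $p$ and $q$ respectively.

Let $|t|\le\delta$. The hypothesis on the larger circle shows that $f(ta,t)=f(-ta,t)$ for $|a|\le r_2$. Since $|f(ta,t)|^2=E\cos(tV+taS/\sqrt d)$, averaging over $\pm a$ gives
$$|f(ta,t)|^2=F_t(a^2/d),\qquad |a|\le r_2 .$$
For $u\in[0,\rho]$ put $b=\sqrt{r_1^2-du}$. The points $(\sqrt{du},b)$ and $(\sqrt{d(u+1)},b)$ lie on the smaller and the larger circle respectively. So neither $F_t(u)|g(tb,t)|^2$ nor $F_t(u+1)|g(tb,t)|^2$ depends on $u$. Taking the quotient, we obtain
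\begin{equation}\label{eq:FE}
F_t(u+1)F_t(0)=F_t(u)F_t(1),\qquad 0\le u\le\rho,\quad|t|\le\delta .
\end{equation}

\medskip\noindent
\emph{Step 2. If $E|V|^3<\infty$, then $E|S|^3<\infty$.}
Put $A_t(u)=1-F_t(u)\ge0$ and
$$\Delta(z)=1+\cos(\sqrt{1+\rho}\,z)-\cos(\sqrt\rho\,z)-\cos z .$$
For $|t|\le\delta$, equation \eqref{eq:FE} with $u=\rho$ can be written as
$$E[\cos(tV)\Delta(tS)]=A_t(\rho)A_t(1)-A_t(1+\rho)A_t(0).$$
Since $\Delta\le4$, it follows that for \emph{all} real $t$
\begin{equation}\label{eq:Delta}
E\Delta(tS)\le A_t(\rho)A_t(1)+E\big[(1-\cos tV)\,|\Delta(tS)|\big]+4t^4/\delta^4 .
\end{equation}
For $\lambda>0$ let $\xi=\min(1,S^2/\lambda^2)$ and $\eta=\min(1,V^2/\lambda^2)$. In this step the positive constants depend only on $\rho$ and $\delta$. We have
$$A_t(u)\le E(1-\cos tV)+E(1-\cos(t\sqrt u\,S)).$$
Both $1-\cos z$ and $|\Delta(z)|$ are at most a constant times $\min(1,z^2)$, and $\min(1,\tau^2z^2)\le(1+\tau^2)\min(1,z^2)$. So at $t=\tau/\lambda$ the right side of \eqref{eq:Delta} is at most a constant times
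$$(1+\tau^2)^2\big[(E\xi+E\eta)^2+E\xi\eta+\lambda^{-4}\big].$$
Now integrate in $\tau$ against the standard normal density. With $v=x^2/(2\lambda^2)$,
$$\int_\R\Delta(\tau x/\lambda)\frac{e^{-\tau^2/2}}{\sqrt{2\pi}}\,d\tau=(1-e^{-\rho v})(1-e^{-v})\ge c\min(1,x^2/\lambda^2)^2 .$$
Consequently
\begin{equation}\label{eq:xi}
E\xi^2\le C\big[(E\xi)^2+E\xi\eta+E\eta^2+\lambda^{-4}\big].
\end{equation}
Choose $K$, independent of $\lambda$, with $2C\,P(|S|>K)\le\frac14$. By the Cauchy--Schwarz inequality, $E\xi\le K^2\lambda^{-2}+(P(|S|>K)E\xi^2)^{1/2}$. Hence
$$C(E\xi)^2\le 2CK^4\lambda^{-4}+\tfrac14E\xi^2 .$$
Also $CE\xi\eta\le\frac14E\xi^2+C^2E\eta^2$. Inserting these bounds in \eqref{eq:xi}, we get
$$P(|S|>\lambda)\le E\xi^2\le 2(C+C^2)E\eta^2+2C(1+2K^4)\lambda^{-4}.$$
Since $\int_0^\infty\lambda^2E\eta^2\,d\lambda=\frac43E|V|^3$, the integral $\int_1^\infty\lambda^2P(|S|>\lambda)\,d\lambda$ is finite, as claimed.

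\medskip\noindent
\emph{Step 3. A recursion.}
Let $k\ge1$ and $ES^{2k}<\infty$. For $0\le j\le k$ and $t\neq0$ put
$$M_j(t)=E[S^{2j}\cos tV],\qquad h_j(t)=E[S^{2j+2}w_j(tS)\cos tV].$$
The second expectation exists because $z^2w_j(z)$ is bounded. We have $F_t(u)=E[\cos(tV)\Phi(ut^2S^2)]$. By Lemma \ref{lem:kernel} we may differentiate $k$ times in $u\in[0,\infty)$ under the expectation, and
\begin{gather*}
F_t^{(k)}(0)=\Phi^{(k)}(0)\,t^{2k}M_k(t),\qquad F_t(0)-F_t(1)=\tfrac12t^2h_0(t),\\
F_t^{(k)}(0)-F_t^{(k)}(1)=\frac{\Phi^{(k)}(0)\,t^{2k+2}}{2(2k+1)}\,h_k(t).
\end{gather*}
Differentiating \eqref{eq:FE} $k$ times at $u=0+$ gives $F_t^{(k)}(1)F_t(0)=F_t^{(k)}(0)F_t(1)$. Subtract both sides from $F_t^{(k)}(0)F_t(0)$. The result is
\begin{equation}\label{eq:rec}
h_k(t)M_0(t)=(2k+1)M_k(t)h_0(t),\qquad 0<|t|\le\delta .
\end{equation}
If $ES^{2k+2}<\infty$, then letting $t\to0$ yields
\begin{equation}\label{eq:mom}
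ES^{2k+2}=(2k+1)\,ES^{2k}\,ES^2 .
\end{equation}

From now on the variables $W_j$ of Lemma \ref{lem:kernel} are taken independent of $(S,V)$. By their symmetry,
\begin{equation}\label{eq:W}
w_j(tx)\cos ty=E\cos\big(t(y+W_jx)\big),\qquad x,y\in\R .
\end{equation}

\medskip\noindent
\emph{Step 4. If $k\ge1$ and $E|S|^{2k+1}<\infty$, then $ES^{2k+2}<\infty$.}
Since $M_0(t)=|f(0,t)|^2\ge\frac12$, equation \eqref{eq:rec} gives
$$|h_k(t)|\le C_k:=2(2k+1)ES^{2k}ES^2,\qquad 0<|t|\le\delta.$$
The odd moment enters through
$$\int_\R E[S^{2k+2}w_k(tS)]\,dt=E|S|^{2k+1}\int_\R w_k(z)\,dz<\infty .$$
As $w_k\ge0$, this allows us to use Fubini's theorem. Together with \eqref{eq:W} it gives, for $0<\eps\le\delta$,
$$E\big[S^{2k+2}\,w_0\big(\eps(V+W_kS)\big)\big]=\int_{-\eps}^{\eps}h_k(t)\Big(1-\frac{|t|}\eps\Big)\frac{dt}\eps\le C_k .$$
Since $w_0\ge0$ and $w_0(0)=1$, Fatou's lemma as $\eps\to0$ shows that $ES^{2k+2}\le C_k$.

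\medskip\noindent
\emph{Step 5. If $k\ge1$, $ES^{2k+2}<\infty$ and $E|V|<\infty$, then $E|S|^{2k+3}<\infty$.}
For $j=0$ and $j=k$ define
$$B_j(t)=\frac{E[S^{2j}(1-\cos tV)]}{ES^{2j}},\qquad D_j(t)=\frac{E\big[S^{2j+2}\big(1-\cos(t(V+W_jS))\big)\big]}{ES^{2j+2}} .$$
These functions are continuous, take values in $[0,2]$ and vanish at $0$. By \eqref{eq:rec}, \eqref{eq:mom} and \eqref{eq:W},
$$(1-D_k)(1-B_0)=(1-B_k)(1-D_0)\qquad\text{on }[0,\delta].$$
Choose $\delta_k\in(0,\delta]$ with $D_k\le1$ on $[0,\delta_k]$. On this interval the left side is at most $1-D_k$ and the right side is at least $1-B_k-D_0$. Hence
$$D_k(t)\le B_k(t)+D_0(t)+2\cdot\mathbf 1_{\{t>\delta_k\}},\qquad t\ge0 .$$
Integrate against $dt/(t^2+\eps^2)$, and apply \eqref{eq:ell} and Lemma \ref{lem:ell}. With $L_\eps=\ell_\eps(|S|+|V|)$ we obtain
$$E[S^{2k+2}L_\eps]\le C+C\,E[(S^{2k}+S^2)L_\eps],$$
where $C$ does not depend on $\eps$. As $k\ge1$, there is $C'$ such that $C(x^{2k}+x^2)\le\frac12x^{2k+2}+C'$ for all real $x$. The left side above is finite because $L_\eps$ is bounded. Therefore
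$$E[S^{2k+2}L_\eps]\le2C+2C'E(|S|+|V|).$$
Letting $\eps\downarrow0$ proves the claim.

\medskip\noindent
\emph{Step 6. Conclusion.}
In the first two cases of \eqref{eq:adm} we have $E|V|<\infty$ and $E|S|^3<\infty$; in the first case this uses Step 2. Steps 4 and 5, applied in turn for $k=1,2,\dots$, show that $S$ has all moments. In the third case this is assumed. Thus \eqref{eq:mom} holds for all $k\ge1$, and the symmetric variable $S$ has the moments of a normal law. That law is determined by its moments, so $S$ is normal. By Cram\'er's theorem $S_1$ is normal.
\end{proof}

We can now determine exactly when the characterization holds.

\begin{theo}\label{th:main}
Fix $1\le m<n$, a nonempty set $\mathcal R\subset(0,\infty)$, and $p,q\in[0,\infty]$. The following are equivalent.
\begin{enumerate}
\item[(I)] Whenever \eqref{eq:setting} holds, the $X_i$ have moments of order $p$, the variables $Y,Z$ have moments of order $q$, and invariance holds at every $r\in\mathcal R$, the $X_i$ are independent with a common centered normal law.
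\item[(II)] Either $\mathcal R$ is unbounded, or $\mathcal R$ has at least two elements and $(p,q)$ is admissible.
\end{enumerate}
\end{theo}

\begin{proof}
(II)$\Rightarrow$(I). For unbounded $\mathcal R$ we repeat the argument of \cite{EMO}. Let $X=(X',X'')$ and let $e$ be a unit vector. Then $T_{re}/r\to\<e,X\>$ as $r\to\infty$ in $\mathcal R$, so the law of $\<e,X\>$ does not depend on $e$. Thus $Ee^{i\<s,X\>}=h(|s|^2)$ with $h$ real and continuous. Independence of $X'$ and $X''$ gives $h(u+v)=h(u)h(v)$, whence $h(u)=e^{-\sigma^2u/2}$.

Now let $\mathcal R$ contain two radii and let $(p,q)$ be admissible. Apply Proposition \ref{prop:main} with $S_1=X_i$ and $S_2=X_j$, where $i\le m<j$. It shows that each coordinate is normal, and Lemma \ref{lem:one} gives (I).

\medskip
(I)$\Rightarrow$(II). If (II) fails, then for some $r>0$ we are in one of these cases:
\begin{itemize}
\item[(a)] $\mathcal R=\{r\}$;
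\item[(b)] $\mathcal R\subset(0,r]$, $p<3$ and $q<3$;
\item[(c)] $\mathcal R\subset(0,r]$, $p<\infty$ and $q<1$.
\end{itemize}
In each case we construct vectors satisfying the hypotheses of (I) for which $X_1$ is not normal. Let $\phi$ be the standard normal density on $\R^m$.

\medskip\noindent
\emph{Case (a).} Put $\theta=1/(m+r^2)$. With probability $\theta r^2$ let $X'$ have density $\phi$ and let $Y=0$. With the remaining probability $\theta m$ let $X'$ and $Y$ be independent with densities $|x|^2\phi(x)/m$ and $e^{-|y|}/2$. Then
$$f(s,t)=\theta e^{-|s|^2/2}\Big(r^2+\frac{m-|s|^2}{1+t^2}\Big)=e^{-|s|^2/2}\,\frac{1+\theta(r^2t^2-|s|^2)}{1+t^2}.$$
Let $Z=0$, and let $X''$ be a standard normal vector multiplied by $\sqrt{1+2\theta\mathcal E}$, where $\mathcal E$ is an independent standard exponential variable. Then $g(s,t)=e^{-|s|^2/2}/(1+\theta|s|^2)$. For $|a|=r$ we get
$$Ee^{itT_a}=f(ta',t)g(ta'',t)=\frac{e^{-r^2t^2/2}}{1+t^2}.$$
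So invariance holds at radius $r$, and all moments are finite. The characteristic function $(1-\theta s^2)e^{-s^2/2}$ of $X_1$ has zeros, so $X_1$ is not normal.

\medskip
The other two cases share a construction. For $k\ge2$ let $J$ have density $\beta(y)$ proportional to $(\sin y/y)^{2k}$. For $\alpha\ge0$, we have $E|J|^\alpha<\infty$ exactly when $\alpha<2k-1$. The characteristic function $\Lambda$ of $J$ is a multiple of the $2k$-fold convolution of $\mathbf 1_{[-1,1]}$. It is of class $C^{2k-2}$, and it is a polynomial of degree at most $2k-1$ on each of the intervals $[-2,0]$ and $[0,2]$. Hence
\begin{equation}\label{eq:spline}
\frac{\Lambda(t+h)+\Lambda(t-h)}2=\sum_{j=0}^{k-1}\frac{\Lambda^{(2j)}(t)}{(2j)!}h^{2j},\qquad|h|\le|t|\le1 .
\end{equation}
If $\zeta$ is an independent symmetric sign, then $(\zeta J/r,J)$ has characteristic function $\frac12[\Lambda(t+s/r)+\Lambda(t-s/r)]$.

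Next take a nonzero smooth even real function $\chi$ supported in $[-\frac12,\frac12]$, and put $\kappa=\chi*\chi/(\chi*\chi)(0)$. This is a smooth characteristic function which vanishes for $|t|\ge1$. Let $U$ have characteristic function $\kappa$ and be independent of everything else. It has all moments.

\medskip\noindent
\emph{Case (b).} Take $k=2$. Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d.\ compound Poisson vectors of intensity $1$ with jumps distributed as $(\zeta J/r,J)$. Put
$$Y=U+\sum_{i\le m}Y_i,\qquad Z=\sum_{i>m}Y_i .$$
For $|a|\le r$ we have
$$Ee^{itT_a}=\kappa(t)\exp\Big(n(\Lambda(t)-1)+\frac{t^2\Lambda''(t)}{2r^2}\,|a|^2\Big).$$
For $|t|\le1$ this follows from \eqref{eq:spline} with $h=ta_i/r$, and for $|t|>1$ both sides vanish. So invariance holds at every radius in $(0,r]$. All the variables have moments of every order below $3$. The $X_i$ are nondegenerate and have an atom at $0$, so they are not normal.

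\medskip\noindent
\emph{Case (c).} Take $k\ge2$ with $2k-1>p$. Let $G$ be independent of $(\zeta,J)$ and have the $N(0,\frac12I)$ density $\phi_0$ on $\R^m$. Let $\nu$ be the law of $(G+\zeta Je_1/r,\,J)$, where $e_1=(1,0,\dots,0)$, and put
$$v(x,y)=\sum_{j=0}^{k-1}\frac{\partial_{x_1}^{2j}\phi_0(x)\;y^{2j}\beta(y)}{(2j)!\,r^{2j}} .$$
The Fourier transforms of $\nu$ and $v$ are $e^{-|s|^2/4}$ times the left and the right side of \eqref{eq:spline} respectively, with $h=s_1/r$. They agree on the set
$$\Gamma=\{(s,t):|s_1|\le r|t|,\ |t|\le1\},$$
and in particular $\int v=1$. Let $\gamma(y)=1/(\pi(1+y^2))$. Each derivative of $\phi_0$ is bounded in modulus by a multiple of $\phi$. For $j\le k-1$ the function $y^{2j}\beta(y)$ is bounded by a multiple of $\gamma(y)$. So $|v(x,y)|\le K\phi(x)\gamma(y)$ for some $K$, and
$$\mu=\big(\phi(x)\gamma(y)-K^{-1}v(x,y)\big)\,dx\,dy+K^{-1}\nu$$
is a probability measure. On $\Gamma$ its characteristic function is $e^{-|s|^2/2-|t|}$.

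Let $(X',Y_0)$ have law $\mu$ and put $Y=Y_0+U$. Let $X''$ be an independent standard normal vector and let $Z=0$. Then
$$Ee^{itT_a}=\kappa(t)\,e^{-|t|-t^2|a|^2/2},\qquad|a|\le r,\quad t\in\R .$$
Again invariance holds at every radius in $(0,r]$. We have
$$K^{-1}\nu\le\mu\le2\phi(x)\gamma(y)\,dx\,dy+K^{-1}\nu .$$
The upper bound shows that the $X_i$ have densities and moments of order $p$, and that $Y$ has moments of every order below $1$. The lower bound gives $E|X_1|^{2k-1}=\infty$, so $X_1$ is not normal.
\end{proof}

Case (a) is built on the pair $(1-s^2)e^{-s^2/2}$, $e^{-s^2/2}/(1+s^2)$, familiar from van Dantzig's problem \cite{Lukacs}. Distinct characteristic functions that agree on a cone, and the exceptional role of integer tail exponents, are known from work on the Cram\'er--Wold theorem \cite{BMR,BL}.

A third independent block can take the place of the second sphere. Letac \cite{Letac} found a similar difference between two and three blocks in another characterization.

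\begin{cor}\label{cor:three}
Let $(X^{(1)},Y_1),\dots,(X^{(k)},Y_k)$ be independent, where $k\ge3$ and the $X^{(j)}$ are nonempty blocks that partition nondegenerate variables $X_1,\dots,X_n$. Let the $X_i$ have moments of order $p$ and the $Y_j$ moments of order $q$, with $(p,q)$ admissible. If the law of $\sum a_iX_i+\sum Y_j$ is constant on one sphere $|a|=r>0$, then the $X_i$ are independent with a common centered normal law.
\end{cor}
\begin{proof}
Choose coordinates $S_1,S_2,S_3$ from three different blocks, say the first three, and give all other coordinates the coefficient $0$. Fix the coefficient of $S_3$ first at $\sqrt3\,r/2$ and then at $0$. For small $t$ the factor of the characteristic function that comes from blocks $3,\dots,k$ is nonzero and can be cancelled. This leaves the hypothesis of Proposition \ref{prop:main} with $r_1=r/2$ and $r_2=r$. Hence every $X_i$ is normal. Now merge blocks $2,\dots,k$ and apply Lemma \ref{lem:one}.
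\end{proof}

For the statistic of Kagan, Shalaevski and Cook, Lemma \ref{lem:entire} alone shows that one sphere suffices without any moments. The Gaussian weight used below comes from \cite{KS}. The statement is also close to the known fact that an integrable function is determined by its spherical means centered on one sphere \cite{ABK}.

\begin{cor}
Let $X'$ and $X''$ be independent, with nondegenerate coordinates. If the law of $\sum_{i=1}^n(X_i+a_i)^2$ is constant on one sphere $|a|=r>0$, then the $X_i$ are independent with a common centered normal law.
\end{cor}
\begin{proof}
The function $f_1(z)=Ee^{-|X'|^2-2\<z,X'\>}$ is entire, positive on $\R^m$, and bounded in modulus by $e^{|z|^2}$. Define $f_2$ in the same way from $X''$. On the sphere $|a|=r$ the product $f_1(a')f_2(a'')=e^{r^2}Ee^{-\sum(X_i+a_i)^2}$ is a positive constant. By Lemma \ref{lem:entire}, $f_j(s)=f_j(0)e^{c|s|^2}$ for real $s$, with the same $c$ for $j=1,2$. The number $c$ is real, and $c>0$ because $\partial_{s_1}^2f_1(0)>0$. By uniqueness of Laplace transforms, $e^{-|x|^2}P(X'\in dx)$ is a multiple of the law $N(0,\frac c2I)$. So $X'$ has a density proportional to $e^{-(1/c-1)|x|^2}$, and the same is true of $X''$.
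\end{proof}

The last proposition describes how $Y$ and $Z$ can depend on the $X_i$. It contains the covariance statement of \cite{Ejsmont}.

\begin{prop}
Suppose that condition {\rm(II)} of Theorem \ref{th:main} holds and that the vectors satisfy the hypotheses in {\rm(I)}. Then invariance holds at every radius, and so does \eqref{eq:joint}. If $Y$ and $Z$ are integrable, there is a real number $\omega$ such that
\begin{align*}
E[Y\mid X_1,\dots,X_n]&=EY+\omega\big(|X'|^2-m\sigma^2\big),\\
E[Z\mid X_1,\dots,X_n]&=EZ+\omega\big(|X''|^2-(n-m)\sigma^2\big).
\end{align*}
In particular $\operatorname{cov}(X_i,Y)=\operatorname{cov}(X_i,Z)=0$ whenever these covariances exist.
\end{prop}
\begin{proof}
The first assertion follows from Theorem \ref{th:main} and Lemma \ref{lem:one}. Let $Y,Z$ be integrable. Then $e^{-\psi(t)/2}=f(e_1,t)/f(0,t)$ is continuously differentiable, and hence so is the continuous function $\psi$. Since $\psi(-t)=\overline{\psi(t)}$, we may write $\psi'(0)=2i\omega\sigma^4$ with $\omega$ real. Differentiating \eqref{eq:joint} at $t=0$ gives
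$$E\big[(Y-EY)e^{i\<s,X'\>}\big]=-\omega\sigma^4|s|^2e^{-\sigma^2|s|^2/2}=\omega E\big[(|X'|^2-m\sigma^2)e^{i\<s,X'\>}\big].$$
Uniqueness of Fourier transforms identifies $E[Y\mid X']$. This equals $E[Y\mid X',X'']$, because $X''$ is independent of $(X',Y)$. The argument for $Z$ uses the same $\psi$. Both regressions are even functions of a centered normal vector, so the covariances vanish.
\end{proof}

\begin{center} Open Problems and Remark
\end{center}

\noindent\textbf{Remark.} One sphere remains insufficient when the two vectors have the same law. Let $n=2m$, take $f$ and $g$ from case (a), and give both vectors the characteristic function $fg$. Then
$$Ee^{itT_a}=\big[f(ta',t)g(ta'',t)\big]\big[f(ta'',t)g(ta',t)\big]$$
is constant on $|a|=r$, while the characteristic function of $X_1$ has zeros.

\medskip
\noindent\textbf{Problem 1.} Theorem \ref{th:main} is complete on the scale of power moments, but finer tail conditions remain to be studied. In case (b) the tails of $Y$ and $Z$ are $O(y^{-3})$. Do two radii suffice if $P(|Y|+|Z|>y)=o(y^{-3})$?

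\medskip
\noindent\textbf{Problem 2.} It is noted in \cite{Ejsmont} that the case $n=2$, with all moments and all radii, carries over to free probability. Our proof uses classical characteristic functions throughout. For which moment orders do two radii force unbounded free variables to be semicircular?

\end{document}
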